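# Geometric physical dependence of M-dependent sequences: a threshold at one half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an $M$-dependent sequence with countably many values is a causal function of i.i.d. innovations with geometrically decaying physical dependence. We show that it is whenever a missing block of $M$ terms can be guessed from nearby terms at better than even odds, uniformly in time and with abstention allowed. The constants do not depend on the dimension. With finitely many values, the representation can be taken finitary with exponential tails. For 1-dependent sequences with a given finitely supported marginal law, not necessarily stationary, such a representation is guaranteed if and only if that law has an atom of mass greater than $1/2$. Our result covers every stationary 1-dependent binary sequence. It also covers the two colorings of Holroyd and Liggett, and so disproves the conjecture that they have no finitary representation with finite mean coding radius.

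## 1. Introduction

Let $\{x_i\}_{i\in\mathbb Z}$ take values in a countable set $A\subset\mathbb R^p$. Suppose it is $M$-dependent for some $M\ge1$, that is, $\{x_i:i\le s\}$ and $\{x_i:i>s+M\}$ are independent for every $s$. A *causal representation* is a sequence with the same law, again denoted by $\{x_i\}$, of the form
$$x_i=\mathcal G_i(\ldots,\epsilon_{i-1},\epsilon_i),\tag{1}$$
where the $\epsilon_i$ are i.i.d. Let $x_i^{*k}$ be the result of replacing $\epsilon_{i-k}$ by an independent copy. The physical dependence measures [17, 18] are
$$\theta_{k,j,q}=\sup_i\|x_{ij}-x^{*k}_{ij}\|_q,\qquad \Theta_{k,j,q}=\sum_{l\ge k}\theta_{l,j,q}.$$
Our goal is to determine when the representation can be chosen so that
$$\max_{j\le p}\Theta_{k,j,q}\le Ce^{-ck}.\tag{2}$$
Stationarity is not assumed unless stated.

Zhang and Cheng [18] prove a high dimensional Gaussian approximation for $M$-dependent vectors. They then extend it to sequences satisfying (2), by approximating these with $M$-dependent ones. We ask for the reverse passage: when does their second class contain their first? The question matters beyond [18], since the sharpest current theory for time series, such as [12], is stated under physical dependence. The choice of innovations is part of the problem [7].

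If $x_i$ is a function of a fixed number of consecutive innovations, then (2) is trivial. However, a stationary 1-dependent sequence need not be of this form [1, 4]. The known general results concern two-sided representations. Following Smorodinsky [15], Spinka [16] showed that every stationary $M$-dependent sequence with countably many values is a two-sided *finitary* function of an i.i.d. sequence, meaning that each term is found by reading the innovations within a finite random radius $R$. For $M=1$ his construction gives $P(R>k)\le8/k$.

Exponential tails were obtained in [10] for specially constructed proper colorings of $\mathbb Z$. These do not include the 1-dependent 4-coloring and the 2-dependent 3-coloring of Holroyd and Liggett [11]. For the first, Holroyd [9] obtained a power-law bound. It has been conjectured that no 1-dependent 4-coloring or 2-dependent 3-coloring has a finitary representation with $\mathbb ER<\infty$; see [9, 10] and [16, Section 1.2].

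We show that a simple condition on finite-dimensional distributions gives a causal representation with exponential tails. Hide $M$ consecutive terms, and let a player who sees the nearby terms either abstain or bet on the hidden block at even odds. It suffices that the player's expected gain be bounded away from zero. The odds cannot be improved, and both Holroyd–Liggett colorings satisfy the condition.

The proof rests on one observation. The event that a bet wins is the event that the hidden block is arbitrary, minus the event that the bet loses. An arbitrary block cuts all dependence, while losing too often is exponentially unlikely. Inclusion–exclusion of this kind is familiar for 1-dependent point processes [3]. We organize it with the matching rule of Greene and Kleitman [8], and obtain an inequality of Doeblin–Fortet type [6] for the conditional laws of the future.

Section 2.1 establishes exponential loss of memory, and Section 2.2 derives the representation and its sharpness. Examples follow in Section 2.3. Proofs are in the Appendix.

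For an interval $I$ of integers, write $x_I=(x_i)_{i\in I}$. A *word* is a finite string over $A$, placed at a position clear from the context. We write $uv$ for concatenation, and $P(W)$ for the probability that $\{x_i\}$ spells a word of the set $W$ at that position. We call (1) *finitary with radii $R_i$* if each $R_i$ is finite and, up to null sets, both the event $\{R_i\le k\}$ and the value of $x_i$ on it are determined by $\epsilon_{i-k+1},\ldots,\epsilon_i$.

## 2. Representation theory

### 2.1. Loss of memory

Fix an integer $r\ge0$. A *bet* on the block $x_{(s,s+M]}$ is a function of $x_{(s-r,s]}$ and $x_{(s+M,s+M+r]}$ that either names an element of $A^M$ or abstains. Its *gain* is $1$ if it names the block, $-1$ if it names anything else, and $0$ if it abstains.

**Assumption 2.1.** There exist $r\ge0$ and $\delta>0$ such that, for every $s$, some bet on $x_{(s,s+M]}$ has expected gain at least $\delta$.

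**Example 2.1.** If every block $x_{(s,s+M]}$ has an atom of mass at least $(1+\delta)/2$, the assumption holds with $r=0$. For a stationary sequence, it holds as soon as there are words $u,v$ and $a\in A^M$ with
$$P(uav)>\tfrac12P(u)P(v).\tag{3}$$
Indeed, one names $a$ on seeing $u$ and $v$, and abstains otherwise.

For an integrable function $f$ of $x_{(-\infty,s]}$, define the signed measure $\mu_f=\mathbb E[f\,\mathbf 1\{x_{(s,\infty)}\in\cdot\}]$. We give the space of these measures the norm
$$\|\mu\|=\inf\{\mathbb E|f|:\mu_f=\mu\},$$
which dominates the total variation norm. If $f\ge0$ and $\mathbb Ef=1$, we call $\mu_f$ a *state at time $s$*. States are thus the laws of the future given information about the past, and they have norm one.

For a set $W$ of words on $(s,s+n]$, let $\mu(W)$ be the mass of the corresponding cylinder. Let $\mu T_W=\mu(W\times\cdot)$, a measure at time $s+n$. If $\alpha$ is a state, then $\alpha T_W$ is $\alpha(W)$ times a state. In particular, $\alpha_w=\alpha T_w/\alpha(w)$ is the state after observing $w$. Terms carrying a factor $\alpha(w)=0$ are read as zero.

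**Proposition 2.1.** *Suppose $\{x_i\}$ is $M$-dependent and satisfies Assumption 2.1. Fix $s$ and $k\ge1$. To each word $w$ on $(s+M,s+M+k]$ one can assign a state $\rho_w$ at time $s+M+k$ and a number $e(w)\ge0$ such that*
$$\sum_{a\in A^M}\alpha(aw)\,\|\alpha_{aw}-\rho_w\|\le e(w)\quad\text{for every state }\alpha\text{ at time }s,\tag{4}$$
*and $\sum_we(w)\le C_0e^{-c_0k}$. The constants $C_0,c_0>0$ depend only on $M,r,\delta$.*

**Remark 2.1.** By $M$-dependence alone, the mixture $\sum_a\alpha(aw)\alpha_{aw}$ does not depend on $\alpha$. The proposition says that its components are also close to each other. This can fail without Assumption 2.1. For fair bits conditioned to have an even sum over a long block, the first bit is remembered until the end of the block.

### 2.2. Causal representation

We now state the main result.

**Theorem 2.1.** *Suppose $\{x_i\}$ is $M$-dependent, has countably many values and satisfies Assumption 2.1.*

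*(i) There is a causal representation with the following property. For all $i$ and $k\ge1$, some function $x_i^{[k]}$ of $\epsilon_{i-k+1},\ldots,\epsilon_i$ satisfies*
$$P(x_i\ne x_i^{[k]})\le Ce^{-ck}.$$
*The constants $C,c>0$ depend only on $M,r,\delta$.*

*(ii) If $A$ is finite, there is a finitary causal representation with $P(R_i>k)\le C'e^{-c'k}$ for all $i,k$. The constants $C',c'>0$ depend only on $M,r,\delta,|A|$.*

*In both parts, $\mathcal G_i$ does not depend on $i$ if $\{x_i\}$ is stationary.*

Replacing $\epsilon_{i-k}$ does not change $x_i^{[k]}$. Hence $P(x_i\ne x_i^{*k})\le2Ce^{-ck}$ in part (i), and Hölder's inequality gives the following.

**Corollary 2.1.** *Under the assumptions of Theorem 2.1, let $q\ge1$ and $K=\sup_{i,j}\|x_{ij}\|_{2q}<\infty$. The representation in part (i) satisfies*
$$\max_{j\le p}\Theta_{k,j,q}\le CKe^{-ck},$$
*where $C,c>0$ depend only on $M,r,\delta,q$.*

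This is the dependence condition of [18, Corollary 2.2], with constants free of $p$. The next result shows that the value $1/2$ is exact for every finitely supported marginal law.

**Theorem 2.2.** *Let $\nu$ be a finitely supported law on $\mathbb R^p$.*

*(i) If $\nu$ has an atom of mass greater than $1/2$, then every 1-dependent sequence with marginals $\nu$ has a finitary causal representation with exponential tails. In particular, it satisfies (2) for every finite $q\ge1$.*

*(ii) Otherwise, there is a nonstationary 1-dependent sequence with marginals $\nu$, and a constant $c>0$, such that every causal representation satisfies*
$$\max_{j\le p}\Theta_{k,j,2}\ge ck^{-1/2}\qquad\text{for all }k\ge1.$$

In case (ii) we have $\sum_kk\max_j\theta_{k,j,3}=\infty$. Thus the weaker Assumption 2.3 of [18] also fails, whatever innovations are used. For example, 1-dependent tosses of a biased coin always satisfy (2), whereas 1-dependent tosses of a fair coin need not.

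**Remark 2.2.** Assumption 2.1 is not necessary for an individual sequence, as i.i.d. fair bits show. Also, the sequences in Theorem 2.2(ii) are nonstationary. We do not settle whether every *stationary* $M$-dependent sequence with finitely many values satisfies (2).

### 2.3. Examples

**Example 2.2 (Binary sequences).** Let $\{x_i\}$ be stationary, 1-dependent and two-valued. If (3) never holds, then each value has conditional probability $1/2$ given any finite past, so the sequence is i.i.d. Otherwise Theorem 2.1 applies. Hence *every stationary 1-dependent binary sequence has a stationary finitary causal representation with exponential tails*. This includes the sequences of [1], which are not functions of two consecutive innovations.

**Example 2.3 (Low entropy).** Let $\{x_i\}$ be stationary and $M$-dependent, with finitely many values and entropy rate $h$. If (3) never holds, then $x_{(0,M]}$ has conditional entropy at least $\log2$ given any finite past, so $Mh\ge\log2$. Therefore Theorem 2.1 applies whenever $h<(\log2)/M$.

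**Example 2.4 (The Holroyd–Liggett colorings).** Call a word *proper* if adjacent letters differ, and let $\hat w_i$ be $w$ with its $i$th letter deleted. Give the empty word probability one and improper words probability zero. For a proper word of length $n\ge1$, set
$$P(w)=\frac1{2(n+1)}\sum_{i=1}^nP(\hat w_i)\quad\text{(four colors)},\qquad P(w)=\frac1{n+2}\sum_{i=1}^nP(\hat w_i)\quad\text{(three colors)}.$$
By [11], these recursions define a stationary 1-dependent 4-coloring and a stationary 2-dependent 3-coloring.

With four colors they give
$$P(12)=\tfrac1{12},\quad P(121)=\tfrac1{48},\quad P(123)=\tfrac1{32},\quad P(1213)=\tfrac1{120},\quad P(1243)=\tfrac1{80}.$$
A hidden letter between $12$ and $3$ is therefore $4$ with probability $3/5$.

With three colors they give
$$P(1212)=\tfrac1{45},\quad P(1213)=P(1232)=\tfrac2{45},\quad P(1231)=\tfrac1{18},$$
and then $P(21231)=\frac1{42}$ and $P(21321)=\frac2{63}$. A hidden pair between $21$ and $1$ is therefore $32$ with probability $4/7$.

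In both cases (3) holds, and we obtain the following.

**Corollary 2.2.** *The 1-dependent 4-coloring and the 2-dependent 3-coloring of [11] have stationary finitary causal representations whose radii have exponential tails.*

## Appendix

### A.1. Proof of the result in Section 2.1

Put $\ell=M+2r$ and fix $m\ge1$. Divide $(s+M,s+M+m\ell]$ into $m$ consecutive *windows* of length $\ell$. Call the middle $M$ positions of a window its *center*, and place on each center the bet from Assumption 2.1. A word $w\in A^{m\ell}$ then has a pattern of gains $(\phi_1,\ldots,\phi_m)\in\{-1,0,1\}^m$. Changing centers does not change what any bet names. Set
$$\tau_m=(m+1)e^{-\delta^2m/16}.$$

**Lemma A.1.** *For each $w\in A^{m\ell}$ there are an integer $I(w)\in[0,m]$ and sets of words $Z_1(w),\ldots,Z_{I(w)}(w)$ and $Y(w)$ with the following properties.*

*(a) $\mathbf 1_{\{w\}}=\sum_{i=1}^{I(w)}(-1)^{i-1}\mathbf 1_{Z_i(w)}+(-1)^{I(w)}\mathbf 1_{Y(w)}$.*

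*(b) Each $Z_i(w)$ has the form $\{u\}\times A^M\times V$, for a word $u$ and a set of words $V$.*

*(c) Every word lies in $Z_i(w)$ for at most $m^2$ pairs $(w,i)$.*

*(d) $\sum_wP(Y(w))\le\tau_m$.*

**Proof.** Consider a pattern with positive total, and let $S_0=0,S_1,\ldots,S_m$ be its partial sums. Let $j$ be the first index at which they attain their maximum. Then $\phi_j=1$, and we *flip* the pattern by changing $\phi_j$ to $-1$. The maximum falls by one, and the new maximum is attained for the last time at $j-1$. Consequently flipping is injective, and a further flip takes place strictly to the left of $j$.

Flip the pattern of $w$ until its total is at most $\delta m/2$. Let $j_1>\cdots>j_{I(w)}$ be the indices used. For $0\le i\le I(w)$, let $Y_i(w)$ be the set of words obtained from $w$ by replacing the centers $j_1,\ldots,j_i$ by arbitrary blocks on which the bets lose. Thus $Y_0(w)=\{w\}$. Define
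$$Z_i(w)=Y_{i-1}(w)\cup Y_i(w),\qquad Y(w)=Y_{I(w)}(w).$$
The union is disjoint, so (a) follows by telescoping. In $Z_i(w)$ the center $j_i$ is unrestricted and everything to its left agrees with $w$. This gives (b).

For fixed $i$, the sets $Y_i(w)$ are disjoint as $w$ varies. Indeed, the pattern of any member determines $j_i,\ldots,j_1$ by injectivity, and the original centers are the blocks named by the bets. Next, given $i$ and $j_i$, a member of $Z_i(w)$ determines a member of $Y_{i-1}(w)$, by restoring the center $j_i$. It therefore determines $w$, which proves (c).

Every word in $Y(w)$ has total gain at most $\delta m/2$, and a word lies in at most $m+1$ of the sets $Y(w)$. Under $P$, the gains of the odd windows are independent, and so are those of the even windows. The Cauchy–Schwarz inequality and Hoeffding's lemma give
$$\mathbb E\exp\Big(-\lambda\sum_j(\phi_j-\mathbb E\phi_j)\Big)\le e^{m\lambda^2}.$$
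Taking $\lambda=\delta/4$ yields $P(\sum_j\phi_j\le\delta m/2)\le e^{-\delta^2m/16}$, and (d) follows. ∎

Let $\alpha$ be a state at time $s$. By $M$-dependence, every set $W$ of words starting at $s+M+1$ satisfies
$$\sum_{a\in A^M}\alpha(aW)=P(W).\tag{5}$$
Now write $Z_i(w)=\{u\}\times A^M\times V$. Let $\gamma_{w,i}$ be the conditional law of the terms after the last window, given that $\{x_i\}$ spells a word of $V$. If $P(V)=0$, take any state. The unrestricted block makes everything to its right independent of everything to its left, so
$$\alpha T_{aZ_i(w)}=\alpha(aZ_i(w))\,\gamma_{w,i}.$$
The state $\gamma_{w,i}$ depends on neither $\alpha$ nor $a$. Lemma A.1(a) becomes
$$\alpha T_{aw}=\sum_{i=1}^{I(w)}(-1)^{i-1}\alpha(aZ_i(w))\,\gamma_{w,i}+(-1)^{I(w)}\alpha T_{aY(w)}.\tag{6}$$

For states $\alpha,\beta$ at the same time, put $d(\alpha,\beta)=\frac12\|\alpha-\beta\|\le1$ and
$$\Gamma_n(\alpha,\beta)=\sum_{v\in A^n}\sqrt{\alpha(v)\beta(v)\,d(\alpha_v,\beta_v)}.$$
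Let $\Gamma_n\le1$ be the supremum over all times and all pairs of states. Directly from the definition,
$$\Gamma_{k+n}(\alpha,\beta)=\sum_{v\in A^k}\sqrt{\alpha(v)\beta(v)}\;\Gamma_n(\alpha_v,\beta_v).\tag{7}$$

**Lemma A.2.** *We have $\Gamma_n\le Ce^{-cn}$, where $C,c>0$ depend only on $M,r,\delta$.*

**Proof.** *Step 1: Submultiplicativity.* The expression
$$B_v(\alpha,\beta)=\beta(v)\,\alpha T_v-\alpha(v)\,\beta T_v$$
is bilinear and vanishes when $\alpha=\beta$. For states, its norm is $2\alpha(v)\beta(v)d(\alpha_v,\beta_v)$.

If $\beta-\alpha=\mu_f$, then $\mathbb Ef=0$. Splitting $f$ into its positive and negative parts gives $\beta-\alpha=t(\gamma-\gamma')$, where $\gamma,\gamma'$ are states and $t=\mathbb E|f|/2$. Therefore
$$B_v(\alpha,\beta)=t\{B_v(\alpha,\gamma)-B_v(\alpha,\gamma')\}.$$
Take square roots of norms, sum over $v$, and minimize over $f$. This gives $\Gamma_n(\alpha,\beta)\le2\sqrt{d(\alpha,\beta)}\,\Gamma_n$. By (7),
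$$\Gamma_{k+n}(\alpha,\beta)\le2\,\Gamma_k(\alpha,\beta)\,\Gamma_n.\tag{8}$$

*Step 2: A Doeblin–Fortet inequality.* Let $n_0=M+m\ell$. Subtract the expansions (6) for $\alpha$ and $\beta$, and sum the norms over $a$ and $w$. By Lemma A.1(c), (d) and (5),
$$\sum_{v\in A^{n_0}}\|(\alpha-\beta)T_v\|\le m^2\sum_{v\in A^{n_0}}|\alpha(v)-\beta(v)|+2\tau_m.\tag{9}$$
When $\alpha(v)\beta(v)>0$, we have
$$\alpha(v)(\alpha_v-\beta_v)=(\alpha-\beta)T_v-(\alpha(v)-\beta(v))\beta_v.$$
The second term on the right has norm at most that of the first. Hence $\alpha(v)d(\alpha_v,\beta_v)\le\|(\alpha-\beta)T_v\|$.

Put $H(\alpha,\beta)=1-\sum_{v\in A^{n_0}}\sqrt{\alpha(v)\beta(v)}$, so that $\sum_v|\alpha(v)-\beta(v)|\le\sqrt{8H(\alpha,\beta)}$. The Cauchy–Schwarz inequality and (9) now give
$$\Gamma_{n_0}(\alpha,\beta)\le m\{8H(\alpha,\beta)\}^{1/4}+\sqrt{2\tau_m}.\tag{10}$$

*Step 3: Contraction.* Let $h_j=\sum_{v\in A^{jn_0}}\sqrt{\alpha(v)\beta(v)}\in[0,1]$. Then
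$$h_j-h_{j+1}=\sum_{v\in A^{jn_0}}\sqrt{\alpha(v)\beta(v)}\,H(\alpha_v,\beta_v).$$
For any $N\ge1$, this is at most $1/N$ for some $0\le j<N$. For that $j$, (7), (10) and Hölder's inequality yield
$$\Gamma_{(j+1)n_0}(\alpha,\beta)\le m(8/N)^{1/4}+\sqrt{2\tau_m}.$$
By (8), $\Gamma_{Nn_0}(\alpha,\beta)$ is at most twice this bound. Choose $m$ and then $N$, depending only on $\delta$, so that $\Gamma_{Nn_0}\le1/4$. The sequence $2\Gamma_n$ is submultiplicative by (8) and is bounded by $2$. Thus $\Gamma_n\le2^{-\lfloor n/(Nn_0)\rfloor}$. ∎

**Proof of Proposition 2.1.** If $k<2\ell$, take any $\rho_w$ and $e(w)=2P(w)$. Otherwise let $m=\lfloor k/(2\ell)\rfloor$ and $n=k-m\ell$. Write $w=w'v$, where $w'$ has length $m\ell$ and $v$ has length $n$. Abbreviate $\gamma_i=\gamma_{w',i}$.

Choose an index $i^*$ maximizing $\gamma_i(v)$, and set $\rho_w=(\gamma_{i^*})_v$. If there is no index, or the maximum is zero, take any state.

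Apply $T_v$ to the expansion (6) of $\alpha T_{aw'}$. Then apply the linear map that subtracts from a measure its total mass times $\rho_w$. The left side becomes $\alpha(aw)(\alpha_{aw}-\rho_w)$. Taking norms, summing over $a$ and using (5), we obtain (4) with
$$e(w)=\sum_{i=1}^{I(w')}P(Z_i(w'))\,\gamma_i(v)\,\|(\gamma_i)_v-\rho_w\|+2P(Y(w')v).$$
Since $\gamma_i(v)\le\gamma_{i^*}(v)$ and $d\le\sqrt d$,
$$\sum_v\gamma_i(v)\,\|(\gamma_i)_v-\rho_w\|\le2\sum_{i'=1}^{I(w')}\Gamma_n(\gamma_i,\gamma_{i'})\le2m\Gamma_n.$$
Lemma A.1(c) and (d) give $\sum_we(w)\le2m^3\Gamma_n+2\tau_m$. As $n\ge k/2$, Lemma A.2 completes the proof. ∎

### A.2. Proof of Theorem 2.1

We sample well-separated blocks independently and fill the gaps conditionally, as in [16], but we fill them from left to right. The construction is a form of coupling from the past; compare [5]. The gaps are filled with the exponential-race coupling, for which see [2]. We may assume $|A|\ge2$.

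Let $L>M$ be an integer to be chosen. The innovation $\epsilon_t$ consists of the following independent variables: a fair bit $\chi_t$, a uniform variable $U_t$, and standard exponential variables $\xi_{t,a}$ for $a\in A^M$.

*Step 1: Cells.* Define a counter by $z_t=z_{t-1}-1$ if $z_{t-1}>1$, and $z_t=L+\chi_t$ if $z_{t-1}=1$. In the second case a *cell* of length $L+\chi_t$ starts at $t$.

Any two initial values in $\{1,\ldots,L+1\}$ can be merged by a suitable string of bits. Use the bit $1$ when only the first counter restarts, and the bit $0$ when only the second does. Since $L$ and $L+1$ are coprime, the two eventually restart together. Merging one pair at a time gives a fixed string that merges all initial values.

This string occurs infinitely often in the past, so the counter is a stationary causal function of the bits. Let $\mathcal S_{i,k}$ be the event that the string occurs within $(i-k,i-k/2]$. Then
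$$P(\mathcal S_{i,k}^c)\le C_Le^{-c_Lk}.\tag{11}$$
On $\mathcal S_{i,k}$, the cells starting in $(i-k/2,i]$ are determined by the bits in $(i-k,i]$.

In the remaining steps we condition on all the bits and number the cells consecutively. Let $\mathcal F_j$ be generated by the variables $U_t,\xi_{t,a}$ at the starts of the cells up to $j$.

*Step 2: Runs.* Call the first $M$ positions of a cell its *head*, and the rest its *body*. Suppose cell $j$ starts at $t$, and we have a state $\alpha$ at time $t-1$.

Use $U_t$ and a fixed enumeration of words to draw the body $b_j$ from its marginal law. By (5), $\pi_a=\alpha(ab_j)/P(b_j)$ is a probability vector on $A^M$. Let the head $a_j$ be the winner of the race for $\pi$, that is, the minimizer of $\xi_{t,a}/\pi_a$. The pair $(a_j,b_j)$ then has the law prescribed by $\alpha$. Pass to the next cell with the state $\alpha_{a_jb_j}$.

A *run* is this procedure started at some cell from the unconditional law. Its output has exactly the law of $\{x_i\}$ from that cell on. All runs use the same bodies.

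In the races for two vectors $\pi,\pi'$, an index $a$ with $\pi_a\pi'_a>0$ wins both with probability
$$\Big\{\sum_{a'}\max\Big(\frac{\pi_{a'}}{\pi_a},\frac{\pi'_{a'}}{\pi'_a}\Big)\Big\}^{-1}\ge\frac{\min(\pi_a,\pi'_a)}{\sum_{a'}\max(\pi_{a'},\pi'_{a'})}.$$
Summing over $a$ shows that the winners differ with probability at most $\sum_a|\pi_a-\pi'_a|$. Moreover, if $\alpha-\rho=\mu_f$, then $f$ is independent of the body. So for every body $b$,
$$\sum_a|\alpha(ab)-\rho(ab)|\le\|\alpha-\rho\|\,P(b).\tag{12}$$
Hence the heads produced from states $\alpha$ and $\rho$ differ with probability at most $\|\alpha-\rho\|$.

*Step 3: Chains.* Suppose events $F_{i,j}\in\mathcal F_j$, for $0\le i<j$, satisfy
$$P(F_{i,j}\mid\mathcal F_{i-1})\le16^{-(j-i)}.\tag{13}$$
A *chain* to $N\ge1$ is a sequence $0=j_0<j_1<\cdots<j_h=N$ for which every $F_{j_{l-1},j_l}$ occurs.

For a fixed sequence, either its odd links or its even links have total length at least $N/2$. Successive conditioning on those links bounds the probability that it is a chain by $4^{-N}$. There are $2^{N-1}$ sequences, so
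$$P(\text{there is a chain to }N)\le2^{-N}.\tag{14}$$

*Step 4: Proof of (i).* Take two runs started no later than cell $0$. Let $F_{i,j}$ be the event that their heads agree in cells $i+1,\ldots,j-1$ and differ in cell $j$.

For either run, let $\alpha$ be its state just before cell $i$, and put
$$w=b_ia_{i+1}b_{i+1}\cdots a_{j-1}b_{j-1}.$$
This word has length at least $(j-i)L-M$. By Step 2 and Proposition 2.1, the conditional probability, given $\mathcal F_{i-1}$, that the run's head in cell $j$ differs from the head produced from $\rho_w$ is at most
$$\sum_{a,w}\alpha(aw)\|\alpha_{aw}-\rho_w\|\le C_0e^{-c_0((j-i)L-M)}.$$
On $F_{i,j}$ the two runs have the same $w$, so this discrepancy occurs for at least one of them. Thus (13) holds once $L$ is large in terms of $M,r,\delta$.

If the runs differ in cell $N\ge1$, then $0$ followed by their disagreements in $[1,N]$ is a chain. By (14), this has probability at most $2^{-N}$.

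By the Borel–Cantelli lemma, the output at each position is eventually constant as the starting cell recedes to $-\infty$. Call the limit $x_i$. It has the required law and the form (1). If the law is stationary, the whole construction commutes with shifts.

For $k>4(L+1)$, define $x_i^{[k]}$ on $\mathcal S_{i,k}$ as the output of the run started at the first cell beginning in $(i-k/2,i]$. Define it to be a fixed value in all other cases. The starting cell lies at least $k/(2L+2)-2$ cells before the one containing $i$. So (11) and (14) prove (i).

*Step 5: Proof of (ii).* Let $D=|A|^M$. For a cell $h$ starting at $t$, put
$$\zeta_h=\min_a\xi_{t,a}\Big/\sum_a\xi_{t,a}.$$
Then $P(\zeta_h<y)\le D^2y$, and hence $\mathbb E\zeta_h^{-1/2}\le2D$.

If $a$ wins the race for $\pi$, then $\pi_{a'}\le\pi_a\xi_{t,a'}/\xi_{t,a}$ for all $a'$. Summing over $a'$ gives $\pi_a\ge\zeta_h$. In the notation of Step 4, every run therefore satisfies $\alpha(a_iw)\ge\prod_{h=i}^{j-1}\zeta_hP(b_h)$. By (4),
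$$\|\alpha_{a_iw}-\rho_w\|\le\eta_w:=\frac{e(w)}{\prod_{h=i}^{j-1}\zeta_hP(b_h)}.\tag{15}$$
The bound $\eta_w$ does not involve the past before cell $i$.

Say that the race for $\pi$ has *margin* $\eta$ if, for some $a$ with $\pi_a>\eta$,
$$\frac{\xi_{t,a}}{\pi_a-\eta}<\frac{\xi_{t,a'}}{\pi_{a'}+\eta}\qquad\text{for all }a'\ne a.$$
In that case $a$ wins for every probability vector whose entries are within $\eta$ of those of $\pi$. The probability of having margin $\eta$ is at least
$$\sum_a\frac{(\pi_a-\eta)_+}{1+D\eta}\ge1-2D\eta.$$

Let $F^*_{i,j}$ be the event that, for some string of heads $a_{i+1},\ldots,a_{j-1}$ combined with the sampled bodies to form $w$, the race in cell $j$ for $\rho_w(\,\cdot\,b_j)/P(b_j)$ does not have margin $\eta_w$. This event depends only on the variables of cells $i,\ldots,j$. By (12) and (15), it contains $F_{i,j}$ for *every* pair of runs.

Take a union bound over the strings of heads, and use $\min(1,y)\le\sqrt y$. The bodies and the $\zeta_h$ are independent, so Jensen's inequality gives
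$$P(F^*_{i,j})\le\Big(2D\sum_we(w)\Big)^{1/2}(2D)^{j-i}\le\big(2DC_0e^{-c_0((j-i)L-M)}\big)^{1/2}(2D)^{j-i}.$$
Thus the events $F^*_{i,j}$ satisfy (13) once $L$ is large in terms of $M,r,\delta,|A|$.

Use this $L$ in Step 4. Let $\Omega_{i,k}$ be the event that $\mathcal S_{i,k}$ occurs and that no $F^*$-chain leads from the starting cell of $x_i^{[k]}$ to the cell containing $i$. This event is determined by $\epsilon_{i-k+1},\ldots,\epsilon_i$, and $x_i=x_i^{[k]}$ on it. By (11) and (14), $P(\Omega_{i,k}^c)\le C'e^{-c'k}$. Take $R_i$ to be the least $k>4(L+1)$ for which $\Omega_{i,k}$ occurs. ∎

### A.3. Proof of Theorem 2.2

Part (i) follows from Example 2.1 and Theorem 2.1(ii). For part (ii) we place a Bell-type test along a long block. The two tests below are based on the Popescu–Rohrlich correlation [13] and the Rudin–Shapiro construction [14]. Let $A$ be the support of $\nu$, and write $\mathbb E_0$ for expectation under i.i.d. sampling from $\nu$.

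*Step 1: A phase with mean zero.* We choose $\psi:A\to\mathbb C$ with $|\psi|=1$ and $\mathbb E_0\psi=0$.

If some set has mass exactly $1/2$, take $\psi=\pm1$. Otherwise enumerate the atoms, and split them into three groups: the longest initial segment of mass less than $1/2$, the next atom, and the rest. All three groups have mass less than $1/2$, so their masses are the side lengths of a nondegenerate triangle. Let $\psi$ give the directions of its sides. In this case $\kappa=|\mathbb E_0\psi^2|<1$.

*Step 2: One block.* A block consists of a word $U$ of length $n_1$, a middle part of length $4k$, and a word $V$ of length $n_1$. Let $Z$ be the product of $\psi$ over the middle part. Give the block the density
$$1+\operatorname{Re}\{\Phi(U,V)Z\}$$
with respect to the product of copies of $\nu$, where $|\Phi|\le1$. Put
$$b_0=\sup_{|f|,|g|\le1}\big|\mathbb E_0[\bar\Phi(U,V)f(U)g(V)]\big|.$$
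We choose $n_1$ and $\Phi$ so that, for all $k$ at least some $k_0$,
$$\operatorname{Re}\mathbb E[\bar\Phi\bar Z]\ge b_0+\tfrac18.\tag{16}$$

If $\psi=\pm1$, take $n_1=1$. Let $\Phi=-1$ when $\psi(U)=\psi(V)=-1$, and $\Phi=1$ otherwise. Then $\mathbb E[\Phi Z]=1$. The $2\times2$ sign matrix of $\Phi$ has operator norm $\sqrt2$, so $b_0\le2^{-1/2}$, and (16) holds.

In the triangle case, take $n_1=7n_2$ and divide each of $U$ and $V$ into seven groups of $n_2$ letters. Let $\Psi_j$ be the product of $\psi$ over the $j$th group, and set $z_j=\Psi_j(U)\Psi_j(V)$. Define $\Phi$ as the $(1,1)$ entry of the unitary matrix
$$Q\prod_{j=1}^7\{\operatorname{diag}(z_j,\bar z_j)\,Q\},\qquad Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
Then $|\Phi|\le1$. With $\Psi_\sigma=\prod_j\Psi_j^{\sigma_j}$, expanding the product gives
$$\Phi=\frac1{16}\sum_{\sigma\in\{-1,1\}^7}\pm\,\Psi_\sigma(U)\Psi_\sigma(V).$$
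In particular, $\Phi$ has mean zero in each letter separately.

The Gram matrix of the $\Psi_\sigma$ has unit diagonal, and its other entries have modulus at most $\kappa^{n_2}$. As $n_2\to\infty$, it follows that $\mathbb E_0|\Phi|^2\to1/2$. By the Cauchy–Schwarz and Bessel inequalities, $\limsup b_0\le1/16$. Also,
$$\operatorname{Re}\mathbb E[\bar\Phi\bar Z]\ge\tfrac12\mathbb E_0|\Phi|^2-\tfrac12\kappa^{4k}.$$
So (16) holds for a large fixed $n_2$ and all large $k$.

*Step 3: The sequence.* Concatenate independent blocks with $k=k_0,k_0+1,\ldots$ on the positive integers, and use i.i.d. terms elsewhere.

Integrating out any letter of a block other than its first or last leaves the remaining letters i.i.d. with law $\nu$. If instead a first or last letter is removed, no block has letters on both sides of the gap. Hence the sequence is 1-dependent. It has marginals $\nu$, and within each block $(U,V)$ has the product law.

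*Step 4: The lower bound.* Take any causal representation and any $k\ge k_0$. Let $\hat x_i$ be a point of $A$ nearest to $\mathbb E[x_i\mid\epsilon_{i-k+1},\ldots,\epsilon_i]$. Reveal the earlier innovations one at a time. For coordinate $j$, the martingale increment at lag $l$ has $L^2$ norm at most $\theta_{l,j,2}$. Since $A$ is finite, Chebyshev's inequality gives
$$\eta:=\sup_iP(\hat x_i\ne x_i)\le C_\nu\max_j\Theta_{k,j,2}^2.\tag{17}$$

Consider the block whose middle part has length $4k$, say $(t,t+4k]$. Let $n=4k+2n_1$ be its total length, and form $\hat U,\hat V,\hat Z$ from the $\hat x_i$.

Condition on $\Lambda=(\epsilon_l)_{t+k<l\le t+2k}$. The families $(\hat x_i)_{i\le t+2k}$ and $(\hat x_i)_{i>t+2k}$ are then independent. Furthermore, $(\hat U,\hat V)$ is independent of $\Lambda$. Split $\hat Z$ at $t+2k$ into two factors, and take their conditional expectations given $(\Lambda,\hat U)$ and $(\Lambda,\hat V)$, respectively. This shows that
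$$\mathbb E\big[\bar\Phi(\hat U,\hat V)\bar{\hat Z}\,\big|\,\Lambda\big]$$
is the integral of $\bar\Phi(u,v)f_\Lambda(u)g_\Lambda(v)$ against the law of $(\hat U,\hat V)$, for some functions with $|f_\Lambda|,|g_\Lambda|\le1$.

That law is within $n\eta$ of the product law in total variation. The integral therefore has modulus at most $b_0+2n\eta$. Replacing the $\hat x_i$ by the $x_i$ changes the expectation by at most another $2n\eta$.

Comparison with (16) gives $\eta\ge1/(32n)$. By (17), $\max_j\Theta_{k,j,2}\ge ck^{-1/2}$ for $k\ge k_0$. Smaller $k$ are covered by monotonicity, after decreasing $c$. ∎
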